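# THE RATE OF THE ROBBINS–MONRO METHOD WHEN THE ERRORS VANISH AT THE ROOT

Claude

*Autonomous unpublished manuscript*

Suppose that an observation taken at the point $x$ has distribution function $H(y,x)$, measurable in $x$, and expectation $M(x)$. To find the root $\theta$ of $M(x)=\alpha$, the Robbins–Monro method [1] with steps $1/n$ starts from a constant $x_1$ and puts
$$x_{n+1}=x_n-\frac1n(y_n-\alpha).$$
Given the past, $y_n$ has the distribution $H(\cdot,x_n)$. We call $y_n-M(x_n)$ the error. BLUM [2] gave conditions under which $x_n\to\theta$ with probability 1.

MAJOR [3] studied the speed of this convergence for bounded errors. Put $\beta=M'(\theta)$. For $\beta>\frac12$ he proved that $x_n-\theta=O(\sqrt{\log\log n/n})$, however the errors depend on $x$. He also proved that identically distributed, non-degenerate errors attain this order. For $\beta\le\frac12$ he obtained the order $n^{-\beta+\varepsilon}$, and showed the exponent to be sharp by the process without errors, which has order $n^{-\beta}$.

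The exact constant in the law of the iterated logarithm was found by GAPOSHKIN and KRASULINA [4] and by HEYDE [5]. Strong approximations, multidimensional versions and the case $\beta\le\frac12$ are treated in [6], [7], [8]. These laws of the iterated logarithm identify the rate only when the variance of the error has a positive limit at $\theta$.

We ask what lies between the two examples of [3], identically distributed errors and no errors. Let the error at $x$ have size $|x-\theta|^\gamma$. One would expect the rate to improve with $\gamma$ until it reaches the error-free rate $n^{-\beta}$. We show that at $\gamma=\frac12$ the iterated logarithm turns into a triple logarithm, and that for $\frac12<\gamma<1$ the errors can make the method *faster* than it is without errors.

Our conditions are the following.

- (I) $x_1\ne\theta$, the function $H(\cdot,x)$ is continuous for $x\neq\theta$, and $x_n\to\theta$ with probability 1.
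- (II) $M(\theta)=\alpha$ and $M'(\theta)=\beta$, where $0<\beta<\infty$.
- (III) There are constants $0<\gamma<1$, $K$, $D$ with the following property. If $x\ne\theta$ is close to $\theta$ and $Y$ has the distribution $H(\cdot,x)$, then $(Y-M(x))/|x-\theta|^\gamma$ is bounded in absolute value by $K$ and has a density bounded by $D$. Its variance tends to $\sigma^2>0$ as $x\to\theta$.

The role of the critical slope $\frac12$ is taken over by
$$p=\frac1{2(1-\gamma)}.$$

**THEOREM 1.** *Assume (I)–(III), $\gamma\le\frac12$ and $\beta>p$. If $\gamma<\frac12$, then with probability 1*
$$\limsup\Big(\frac n{\log\log n}\Big)^{p}|x_n-\theta|=\Big(\frac{\sigma^2}{2p(\beta-p)}\Big)^{p}.$$
*If $\gamma=\frac12$, then with probability 1*
$$\limsup\frac{n\,|x_n-\theta|}{\log\log\log n}=\frac{\sigma^2}{2(\beta-1)}.$$

Putting $\gamma=0$ in the first formula gives the classical law. For $\gamma>\frac12$ the exponent is no longer $p$, and a series test replaces the constant.

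**THEOREM 2.** *Assume (I)–(III) and $\gamma>\frac12$, and let*
$$\Omega_0=\{\liminf n^{1/(1-\gamma)}|x_n-\theta|<\infty\}.$$
*For every positive nondecreasing sequence $b_n$ we have, almost surely on $\Omega_0$,*
$$\limsup\frac{n^{\gamma/(1-\gamma)}|x_n-\theta|}{b_n}=\begin{cases}0&\text{if }\sum 1/(nb_n)<\infty,\\ \infty&\text{if }\sum 1/(nb_n)=\infty.\end{cases}$$
*Almost surely outside $\Omega_0$ we have $\log|x_n-\theta|/\log n\to-\beta$. If $\beta>p$, then $P(\Omega_0)=1$.*

**THEOREM 3.** *Assume (I)–(III) and $\beta<p$. If $\gamma\le\frac12$, then $\log|x_n-\theta|/\log n\to-\beta$ with probability 1. If $\gamma>\frac12$, then $0<P(\Omega_0)<1$, so both rates of Theorem 2 occur.*

For example, let $M(x)=\frac52x$ and $\alpha=0$. Without errors $x_n$ has exact order $n^{-5/2}$. With errors satisfying our conditions for $\gamma=\frac34$, we have $x_n=O(n^{-3+\varepsilon})$ almost surely.

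The closest earlier result known to us is that of LAMBERTON and PAGÈS [9] on the two-armed bandit algorithm. Its variance vanishes linearly at the limit, which is an endpoint of the state space. They found a rate faster than that of the mean algorithm, and also two rates occurring with positive probability. Their fast rate arises because one of the possible outcomes eventually stops occurring, so that a different drift takes over. The fast rate in Theorem 2 does not depend on the slope at all.

It is also known that a diffusion coefficient $|x|^\gamma$ can stabilize an equilibrium and cause absorption there; see TOUBOUL and WAINRIB [10]. For $\gamma\ge\frac12$ a diffusion stays at the root once it gets there. Our process instead jumps over the root, and the rare excursions started by these jumps determine its rate.

After rescaling, the process resembles the chains of LAMPERTI [11], with an additional time-dependent drift. We use the method of test functions developed for such chains; see [12], and [13] for almost sure bounds on their maxima.

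From now on $\alpha=\theta=0$. By (I), almost surely no $x_n$ equals $0$. Let $E_n$ and $P_n$ denote expectation and probability given $x_1,y_1,\dots,y_{n-1}$. Put $\rho=1/p=2-2\gamma$ and
$$w_n=n^p|x_n|,\qquad z_n=n^{2p}|x_n|,\qquad r_n=w_n^\rho,\qquad u_n=z_n^{1-\gamma}=n|x_n|^{1-\gamma}=\sqrt{nr_n}.$$
With $m_n=M(x_n)/x_n$ and $\xi_n=\operatorname{sign}(x_n)\,(y_n-M(x_n))/|x_n|^\gamma$, the recursion reads
$$x_{n+1}=x_n\Big(1-\frac{m_n}n-\frac{\xi_n}{u_n}\Big).\tag{1}$$
Drift and errors balance when $w_n$ is of order 1. A single error can carry the process across the root when $z_n$ is of order 1.

We use three conventions.

- A statement holds *near the root* if there are $\delta>0$ and $N$ such that, for every $n\ge N$, it holds almost surely on $\{|x_n|\le\delta\}$. The positive constants $c,C$ are non-random and independent of $n$.
- The symbol $\bar o$ denotes a quantity whose absolute value is below any prescribed bound once $n$, $z_n$ and $1/|x_n|$ exceed a suitable non-random constant.
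- The events $\{|x_n|\le\delta\text{ for all }n\ge N\}$ increase to an event of probability 1. So, to prove an almost sure statement, we may fix a large $N$, condition on $x_N$, and stop the process when it leaves $[-\delta,\delta]$. The words "after stopping" refer to this.

**LEMMA 1.** *Write $w_{n+1}=w_n(1+\zeta_n)$. Then*
$$\zeta_n=\bar o,\qquad r_n\zeta_n=\bar o,\qquad nE_n\zeta_n=p-\beta+\bar o,\qquad nr_nE_n\zeta_n^2=\sigma^2+\bar o.\tag{2}$$
*If $U$ is twice continuously differentiable and $U''(s)=(1+\bar o)U''(w_n)$ for $s$ between $w_n$ and $w_{n+1}$, then*
$$n\big[E_nU(w_{n+1})-U(w_n)\big]=(p-\beta+\bar o)\,w_nU'(w_n)+\Big(\frac{\sigma^2}2+\bar o\Big)\frac{w_n^2U''(w_n)}{r_n}.\tag{3}$$
*Moreover there is a constant $C_0$ such that near the root*
$$E_nz_{n+1}^{-1/2}\le\tfrac12z_n^{-1/2}+C_0.\tag{4}$$

PROOF. For large $n$ and $u_n$ the bracket in (1) is positive, and
$$\zeta_n=\frac{p-m_n}n+O(n^{-2})-\Big(1+\frac1n\Big)^p\frac{\xi_n}{u_n},$$
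where the $O$-term does not depend on $\xi_n$. Since $u_n/n=r_n/u_n=|x_n|^{1-\gamma}$ and $E_n\xi_n=0$, this gives (2). Relation (3) follows from (2) and Taylor's formula
$$U(w(1+\zeta))-U(w)=\zeta wU'(w)+\zeta^2w^2\int_0^1(1-t)\,U''(w(1+t\zeta))\,dt.$$

By (1), $z_{n+1}\ge z_n^\gamma|d_n-\xi_n|$, where $d_n$ is determined by the past. The bound on the density gives $E_n|d_n-\xi_n|^{-1/2}\le1+4D$. Hence $E_nz_{n+1}^{-1/2}\le(1+4D)z_n^{-\gamma/2}$, and (4) follows because $\gamma<1$. ∎

By (2), any fixed power of $s$ and any function $\exp(\lambda s^\rho)$ changes only by a factor $1+\bar o$ between $w_n$ and $w_{n+1}$. This verifies the hypothesis of (3) wherever we use it.

Our main test function takes account of both scales. For $\lambda>0$ put
$$\Lambda_n=\int_0^1\frac{dt}{(n^{-p}+t)^{2\gamma}},\qquad g_n(s)=\frac1{\Lambda_n}\int_0^{\min(s,1)}\frac{dt}{(n^{-p}+t)^{2\gamma}},$$
$$V_n(w)=\int_0^we^{\lambda s^\rho}g_n(s)\,ds,\qquad v_n=V_n(w_n),\qquad\mu=p-\beta+\frac{\lambda\sigma^2}{2p}.$$
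We have $\frac14\le\Lambda_n\le\Lambda_{n+1}\le(1+C/n)\Lambda_n$. The three regimes come from the relations
$$\Lambda_n\to\frac1{1-2\gamma}\quad(\gamma<\tfrac12),\qquad\Lambda_n=\log(n+1)\quad(\gamma=\tfrac12),\qquad\Lambda_n\sim\frac{n^{p-1}}{2\gamma-1}\quad(\gamma>\tfrac12).\tag{5}$$
The function $g_n$ is concave and nondecreasing, and $\min(s,1)\le g_n(s)\le1$. Consequently $V_n$ is convex, $V_n(w)\le wV_n'(w)$, and $V_n(\frac12)\ge\frac18$. Also
$$V_n(w)\le e^\lambda w\quad(w\le1),\qquad\log V_n(w)\sim\lambda w^\rho\quad(w\to\infty,\text{ uniformly in }n).\tag{6}$$

**LEMMA 2.** *The following hold near the root.*

*(a) $v_{n+1}\le Cv_n+C/(n\Lambda_n)$.*

*(b) If $\mu<0$, then $E_nv_{n+1}\le v_n+C/(n\Lambda_n)$.*

*(c) If $\mu>0$, then*
$$E_nv_{n+1}\ge\Big(1+\frac\mu{2n}\Big)v_n+\frac{c\min(z_n,1)^{2\gamma}-C/n}{n\Lambda_n}.$$

PROOF. We first compare $V_{n+1}$ with $V_n$. The ratio of the probability densities $g_{n+1}'$ and $g_n'$ decreases on $[0,1]$, so $g_{n+1}\ge g_n$. Also $\Lambda_{n+1}(1-g_{n+1})\ge\Lambda_n(1-g_n)$, so $g_{n+1}-g_n\le(C/n)(1-g_n)$. Since
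$$\int_0^1(1-g_n(s))\,ds=\int_0^1tg_n'(t)\,dt\le\frac1{\Lambda_n}\int_0^1t^{1-2\gamma}dt=\frac p{\Lambda_n},$$
we obtain
$$0\le V_{n+1}(w)-V_n(w)\le\frac C{n\Lambda_n}\qquad\text{for all }w\ge0.$$
It therefore suffices to prove the lemma with $V_n(w_{n+1})$ in place of $v_{n+1}$. Let $A\ge1$ be a large constant.

*First case: $z_n>A$.* By concavity and monotonicity, $g_n(s(1+\zeta))/g_n(s)$ lies between $1-|\zeta|$ and $1+|\zeta|$ for $|\zeta|<1$. Together with (2), this gives
$$V_n'(s(1+t\zeta_n))=(1+\bar o)V_n'(s)\qquad(0<s\le w_n,\ 0\le t\le1).$$
Integrating in $s$ with $t=1$ proves (a).

The function $V_n'$ is locally absolutely continuous, and
$$V_n''(s)=\frac\lambda ps^{\rho-1}V_n'(s)+e^{\lambda s^\rho}g_n'(s).$$
Use Taylor's formula and treat the first summand as in (3). We get
$$n\big[E_nV_n(w_{n+1})-v_n\big]=(\mu+\bar o)\,w_nV_n'(w_n)+R_n,\tag{7}$$
where $R_n$ is the contribution of the second summand.

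That summand lies between $0$ and $e^\lambda s^{-2\gamma}/\Lambda_n$. As $w_n^2/r_n=w_n^{2\gamma}$, it follows from (2) that $0\le R_n\le C/\Lambda_n$. If $w_n\le\frac12$, the summand is at least $(3w_n)^{-2\gamma}/\Lambda_n$ between $w_n$ and $w_{n+1}$, because $n^{-p}\le w_n$. In that case $R_n\ge c/\Lambda_n$.

Choose $A$, $N$ and $1/\delta$ so large that the $\bar o$ in (7) is at most $|\mu|/4$ in absolute value. Then (b) follows. If $\mu>0$, the right side of (7) is at least $\frac34\mu v_n+R_n$. This gives (c) when $w_n\le\frac12$. When $w_n>\frac12$, we use instead $\frac14\mu v_n\ge\mu/32\ge c/\Lambda_n$.

*Second case: $z_n\le A$.* Let $\Gamma$ be the even function with $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(t)=(1+|t|)^{-2\gamma}$. A change of variables, using $2\gamma p-p=p-1$, shows that uniformly for bounded $z\ge0$ and large $n$,
$$n\Lambda_nV_n(n^{-p}z)=\int_0^ze^{\lambda t^\rho/n}\,\Gamma'(t)\,dt=\Gamma(z)+O(1/n).$$
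By (1), $n^pw_{n+1}=|z_n-z_n^\gamma\xi_n|+O(1/n)$. Thus both $v_n$ and $V_n(w_{n+1})$ are at most $C/(n\Lambda_n)$, which proves (a) and (b). Moreover
$$n\Lambda_n\big[E_nV_n(w_{n+1})-v_n\big]=E_n\Gamma(z_n-z_n^\gamma\xi_n)-\Gamma(z_n)+O(1/n)\ge cz_n^{2\gamma}-C/n,$$
because $\Gamma''$ has a positive lower bound on bounded sets. The term $\mu v_n/(2n)$ is at most $C/(n^2\Lambda_n)$, so (c) follows. ∎

**LEMMA 3.** *Let $B_n$ be positive numbers and put $h_n=n\Lambda_nB_n$.*

*(a) Suppose that $\mu<0$, $B_n$ is nondecreasing, and $\sum1/h_n<\infty$. Then $v_n=O(B_n)$ with probability 1.*

*(b) Suppose that $\mu>0$, $h_n$ is nondecreasing, $\sum1/h_n=\infty$, and $B_{n+1}\le(1+\frac\mu{2n})B_n$ for large $n$. Then with probability 1, $v_n\ge B_n$ for infinitely many $n$.*

PROOF. (a) By Lemma 2(b), the sequence $v_n/B_n+C\sum_{k\ge n}1/h_k$ is, after stopping, a nonnegative supermartingale. It is therefore almost surely bounded.

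(b) By Lemma 2(c), with a new constant $c$,
$$E_n\frac{v_{n+1}}{B_{n+1}}\ge\frac{v_n}{B_n}+\frac{c\min(z_n,1)^{2\gamma}-C/n}{h_n}.$$
This is of no use when $z_n$ is very small, and we correct it by means of (4). Choose $0<a<1$ with $\frac12a^{-1/2}\ge C_0+1$, and put $\kappa=ca^{2\gamma}/(C_0+1)$. Considering $z\le a$ and $z>a$ separately, we see that
$$c\min(z,1)^{2\gamma}+\kappa\big(\tfrac12z^{-1/2}-C_0\big)\ge\kappa\qquad(z>0).$$
Set $T_n=v_n/B_n-\kappa z_n^{-1/2}/h_n$. Since $h_n$ is nondecreasing, near the root we have
$$E_nT_{n+1}\ge T_n+\frac\kappa{2h_n}.\tag{8}$$

Let $\tau$ be the first $n\ge N$ with $|x_n|>\delta$ or $v_n\ge B_n$. Condition on a value of $x_N$ for which $\tau>N$. We have $B_n\le CB_{n+1}$, and $h_n$ has a positive lower bound. So Lemma 2(a) shows that $T_{\min(n,\tau)}$ is bounded above by a constant. It is integrable by (4). Summing (8) gives
$$\frac\kappa2\,P_N(\tau=\infty)\sum_{k=N}^{n-1}\frac1{h_k}\le C-T_N\qquad\text{for all }n>N.$$
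Hence $\tau<\infty$ almost surely. This holds for every large $N$, and $x_n\to0$, so the assertion follows. ∎

PROOF of Theorem 1. Put $\ell_n=\log n$ if $\gamma<\frac12$, and $\ell_n=\log\log n$ if $\gamma=\frac12$. By (5), the series $\sum1/(n\Lambda_n\ell_n^{1+\varepsilon})$ converges for $\varepsilon>0$ and diverges for $\varepsilon=0$. The number $\mu$ has the sign of $\lambda-\lambda^*$, where
$$\lambda^*=2p(\beta-p)/\sigma^2.$$

For $\lambda<\lambda^*$, apply Lemma 3(a) with $B_n=\ell_n^{1+\varepsilon}$. By (6),
$$\limsup r_n/\log\ell_n\le(1+\varepsilon)/\lambda.$$
For $\lambda>\lambda^*$, apply Lemma 3(b) with $B_n=\ell_n$. By (6),
$$\limsup r_n/\log\ell_n\ge1/\lambda.$$
Let $\varepsilon\to0$ and $\lambda\to\lambda^*$ along sequences. The upper limit equals $1/\lambda^*$ almost surely. Since $r_n=n|x_n|^{1/p}$, this is the theorem. ∎

For Theorem 2 we need two more lemmas. When $\gamma>\frac12$ we have $\rho<1<p$. In this case put
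$$\psi(t)=t-\tfrac14t^{1+\rho},\qquad\varphi(t)=\psi(\min(t,1)).$$
On $[0,2]$ we have $0<\psi'\le1$. So $\varphi$ is nondecreasing, has Lipschitz constant 1, and satisfies $\varphi\le\psi$ on $[0,2]$.

**LEMMA 4.** *Let $\gamma>\frac12$, and let $h_n$ be positive and nondecreasing with $h_n/n^p\to0$. Then near the root*
$$E_n\varphi(z_{n+1}/h_{n+1})\le\varphi(z_n/h_n)+C/h_n.$$

PROOF. We may replace $h_{n+1}$ by $h_n$. Let $A$ be large and put $t=z_n/h_n$. If $t\ge1$, then $\varphi(t)$ is the maximum of $\varphi$, and there is nothing to prove. If $z_n\le A$, then $z_{n+1}\le C$, and the inequality is again clear.

In the remaining case apply (3) to $U(w)=\psi(n^pw/h_n)$. As $t^\rho/r_n=n/h_n^\rho$, we get
$$E_n\psi(t(1+\zeta_n))-\psi(t)\le\frac tn\Big(C-c\,\frac n{h_n^\rho}\Big).$$
Now $z_{n+1}/h_n=(1+1/n)^p\,t(1+\zeta_n)$. The factor $(1+1/n)^p$ changes the value of $\varphi$ by at most $Ct/n$. Since $n/h_n^\rho\to\infty$, we conclude that $E_n\varphi(z_{n+1}/h_n)\le\varphi(t)$ for large $n$. ∎

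**LEMMA 5.** *(a) For every $0<\gamma<1$, almost surely on $\{w_n\to\infty\}$ we have $\log|x_n|/\log n\to-\beta$.*

*(b) If $\gamma>\frac12$, then almost surely on $\{z_n\to\infty\}$ we have $w_n\to\infty$.*

PROOF. (a) On the event in question, (1) gives for large $n$
$$\log|x_{n+1}|-\log|x_n|=-\frac{m_n}n-\frac{\xi_n}{u_n}+O\Big(\frac1{nr_n}+\frac1{n^2}\Big).$$
Here $m_n\to\beta$ and $r_n\to\infty$. The martingale differences $\xi_ku_k^{-1}1\{r_k\ge1,\ |x_k|\le\delta\}$ have variances at most $K^2/k$. The series $\sum1/(k\log^2k)$ converges. So by the martingale convergence theorem and Kronecker's lemma, their partial sums are $o(\log n)$. Summation proves (a).

(b) Take $U(w)=1-\exp(-\lambda w^\rho)$ with $\lambda\rho\sigma^2>2p$. Then
$$U''(w)=-\frac{U'(w)}w\,(1-\rho+\lambda\rho w^\rho).$$
The right side of (3) therefore equals
$$\lambda\rho e^{-\lambda r_n}\Big[(p-\beta+\bar o)r_n-\Big(\frac{\sigma^2}2+\bar o\Big)(1-\rho+\lambda\rho r_n)\Big].$$
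Since $\rho<1$, this is at most $-ce^{-\lambda r_n}$ near the root, provided $z_n$ exceeds a large constant $A$.

Start at time $N$, and stop when $z_n\le A$ or $|x_n|>\delta$. Then $U(w_n)$ is a bounded supermartingale. It converges, and the sum of its conditional decrements is finite. Thus, if the process is never stopped, $r_n$ has a limit in $[0,\infty]$ and $\sum e^{-\lambda r_n}/n<\infty$. The limit must be $\infty$. Letting $N\to\infty$ proves (b). ∎

PROOF of Theorem 2. The complement of $\Omega_0$ is $\{z_n\to\infty\}$. By Lemma 5, almost surely on this event $w_n\to\infty$ and $\log|x_n|/\log n\to-\beta$. These two relations are incompatible when $\beta>p$, so then $P(\Omega_0)=1$.

It remains to prove the series test. Note that $n^{\gamma/(1-\gamma)}|x_n|=z_n/n$. For $n\ge2$ put $\tilde b_n=\min(b_n,\log^2n)$.

*The convergent case.* The sequence $h_n=n\tilde b_n$ satisfies the conditions of Lemma 4, and $\sum1/h_n<\infty$. After stopping,
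$$\varphi(z_n/h_n)+C\sum_{k\ge n}\frac1{h_k}\tag{9}$$
is a nonnegative supermartingale. Hence $\varphi(z_n/h_n)$ converges almost surely. On $\Omega_0$ its lower limit is $0$, so $z_n/h_n\to0$ there. This proves the assertion. In particular,
$$z_n/(n\log^2n)\to0\qquad\text{almost surely on }\Omega_0.\tag{10}$$

*The divergent case.* We first make the sequence regular by putting
$$b_n^*=\sup_{k\ge n}\frac nk\,\tilde b_k.$$
Then $b_n^*$ is nondecreasing, $b_n^*/n$ is nonincreasing, and $\tilde b_n\le b_n^*\le\log^2n$ for $n\ge8$.

The terms of the supremum with $k\ge n\log^3n$ tend to $0$ uniformly as $n\to\infty$. Hence for large $i$,
$$b^*_{2^i}\le b_{2^{i'}},\qquad\text{where }i'=i+\lceil3\log_2i\rceil.$$
The indices $i'$ increase with bounded gaps, and $\sum1/b_{2^i}=\infty$ by Cauchy's condensation test. By monotonicity $\sum1/b^*_{2^i}=\infty$, that is, $\sum1/(nb_n^*)=\infty$.

Choose $\lambda$ so that $\mu\ge2$. For a positive integer $j$ let $B_n=jb_n^*/\Lambda_n$. Then $B_{n+1}\le(1+1/n)B_n$, and $n\Lambda_nB_n=jnb_n^*$. By Lemma 3(b), $v_n\ge B_n$ infinitely often.

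Since $B_n\to0$, relation (6) shows that $w_n\ge e^{-\lambda}B_n$ infinitely often. By (5), this gives $z_n\ge cjn\tilde b_n$ infinitely often, with $c$ independent of $j$. Thus $\limsup z_n/(n\tilde b_n)=\infty$ almost surely. By (10), on $\Omega_0$ we may replace $\tilde b_n$ by $b_n$. ∎

PROOF of Theorem 3. Apply (3) to $U(w)=1/w$. Since $\beta<p$, there is an $R$ such that near the root
$$E_nw_{n+1}^{-1}\le(1-c/n)\,w_n^{-1}\qquad\text{if }w_n\ge R.$$
Let $\nu\ge N$ be a stopping time. Stop the process at the first $n\ge\nu$ with $w_n<R$ or $|x_n|>\delta$. The supermartingale $1/w_n$ gives two facts.

- (i) The conditional probability of stopping with $w_n<R$ is at most $R/w_\nu$.
- (ii) If the process is never stopped, then $1/w_n$ converges and $\sum1/(nw_n)<\infty$. Hence $w_n\to\infty$.

*First case: $\gamma\le\frac12$.* Here $\mu>0$ for every $\lambda>0$. Lemma 3(b) with $B_n=\ell_n$ shows that $\limsup w_n=\infty$ almost surely. Take for $\nu$ the first $n\ge N$ with $w_n\ge jR$. By (i) and (ii),
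$$P(w_n\to\infty)\ge1-\frac1j-P\Big(\sup_{n\ge N}|x_n|>\delta\Big).$$
Let $N,j\to\infty$ and apply Lemma 5(a).

*Second case: $\gamma>\frac12$.* Near the root the $\xi_n$ are bounded and centred, and their conditional variances are at least $\sigma^2/2$. So there is a $c_0>0$ with
$$P_n(\xi_n\ge c_0)\ge c_0,\qquad P_n(\xi_n\le-c_0)\ge c_0.$$
Take $\delta$ so small that $0<m_n/n\le c_0/u_n$ whenever $|x_n|\le\delta$. Take $N$ large, and in particular such that $P(|x_N|\le\delta/4)>0$. Condition on a value of $x_N$ with $0<|x_N|\le\delta/4$.

We show first that $P(\Omega_0)<1$. As long as $\xi_n\le-c_0$, the sequence $|x_n|$ does not decrease, by (1). Hence with positive probability $w_n$ reaches $4R$ within a bounded number of such steps. Let $\nu$ be the time at which this happens. Either $\nu=N$ or $|x_{\nu-1}|<4RN^{-p}$. In both cases $|x_\nu|\le\delta/4$, since $N$ is large.

Now stop the process as above. Before it is stopped we have $z_n\ge N^pR$, so the bracket in (1) is positive and $|x_n|$ is a supermartingale. The conditional probability of stopping with $|x_n|>\delta$ is therefore at most $\frac14$. By (i) and (ii), $w_n\to\infty$ with conditional probability at least $\frac12$. Hence $P(\Omega_0)<1$.

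Finally we show that $P(\Omega_0)>0$. Fix $A$ so large that the bracket in (1) is positive for $z_n>A$. If $z_n>A$ and $\xi_n\ge c_0$, then $|x_{n+1}|\le|x_n|-c_0|x_n|^\gamma/n$. By concavity,
$$|x_{n+1}|^{1-\gamma}\le|x_n|^{1-\gamma}-(1-\gamma)c_0/n.$$
Since $\sum1/n=\infty$, with positive probability there is a time $\nu\ge N$ with $z_\nu\le A$.

Put $h_n=n\log^2n$. From time $\nu$ on, stop when $z_n\ge h_n$. Until then $|x_n|\le\delta$, so (9) is a supermartingale. The conditional probability of ever stopping is at most
$$\frac1{\varphi(1)}\Big(\frac A{h_N}+C\sum_{k\ge N}\frac1{h_k}\Big),$$
which is less than 1 for large $N$. If the process is never stopped, then $w_n\le h_n/n^p\to0$. By Lemma 5(b), $\Omega_0$ then occurs almost surely. ∎

The theorems give the following comparison with the process without errors. For $M(x)=\beta x$, $x_1\ne0$ and non-integer $\beta$, that process has exact order $n^{-\beta}$.

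**COROLLARY.** *Let $\alpha=0$, $x_1\ne0$, $\beta>0$ and $y_n=\beta x_n+\min(|x_n|,1)^\gamma\,\eta_n$, where the $\eta_n$ are independent and uniformly distributed on $[-1,1]$.*

*(a) If $\beta>1$ and $\frac\beta{1+\beta}<\gamma<1-\frac1{2\beta}$, then with probability 1*
$$\limsup\frac{\log|x_n|}{\log n}=-\frac\gamma{1-\gamma}<-\beta.$$

*(b) For every $\beta>0$ and $q>0$, if $\gamma<1$ is close enough to 1, then $x_n=O(n^{-q})$ with positive probability.*

Indeed, Blum's theorem gives (I), and (II) and (III) are clear. In (a) we have $\gamma>\frac12$ and $\beta>p$, and we apply Theorem 2 with $b_n=1$ and with $b_n=\log^2(n+1)$. Part (b) follows from Theorems 2 and 3.

*Remark 1.* The acceleration disappears if the errors are too small. Suppose that (I) and (II) hold and that the error at $x$ is at most $K|x|$ in absolute value. Then $x_{n+1}/x_n=1-(m_n+e_n)/n$, where the $e_n$ are bounded martingale differences. Hence $\log|x_n|/\log n\to-\beta$ almost surely.

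*Remark 2.* Steps $c/n$ are covered by replacing $\beta$ and $\sigma$ with $c\beta$ and $c\sigma$. The constant in Theorem 1 is then smallest for $c=1/((1-\gamma)\beta)$.

*Remark 3.* The bound on the density was used only in (4), and hence only for lower estimates. Some condition of this kind is needed: with discrete errors that vanish at the root, the process may hit the root exactly and stay there. We have not settled the critical slope $\beta=p$. For $\gamma>\frac12$ the alternative of Theorem 2 holds there too, but we do not determine $P(\Omega_0)$.
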